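# SECOND ORDER CONDITIONS WITHOUT CURVATURE TERMS: SUBLINEAR DECOMPOSITIONS FOR HYPERBOLIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

The second order conditions of Ioffe and Burke for minimizing $h\circ f$ ignore the curvature of the convex function $h$. They have no gap when $h$ is sublinear and $f$ vanishes at the point in question. We ask when a problem can be rewritten in this way. We characterize the functions with a local decomposition $h=h(\bar u)+\sigma\circ G$, where $\sigma$ is finite and sublinear, $G$ is $C^4$ and $G(\bar u)=0$, and show that one fixed quartic map always serves as $G$.

The main result is that the largest root of every hyperbolic polynomial has such a decomposition at every point. So does a symmetric function of the roots, wherever the symmetric function itself has one. In particular, every hyperbolicity cone is, near each boundary point, a transversal polynomial preimage of a convex cone at its vertex. The proof replaces eigenvectors by an interpolation theorem for polynomial curves in the dual cone.

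*Key words:* Composite functions, second order conditions, decomposable functions, hyperbolic polynomials.

## 1. Introduction

We are concerned with the problem

$$\text{P:}\qquad \text{minimize } F(x):=h(f(x))\quad\text{over }x\in\mathbb R^n,$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is $C^2$. Burke [4], extending work of Ioffe [11], gave second order conditions for P that involve only the Hessian of a Lagrangian. His necessary condition holds on a cone $\overline{K(z)}$, while his sufficient condition is imposed on a larger cone $D(z)$. When $h$ is curved, the two can differ. Much later work closes the gap by adding a curvature term, under hypotheses such as second order regularity or parabolic regularity [2, 12, 13].

There is another remedy, because the equality $\overline{K(z)}=D(z)$ depends on the pair $(h,f)$ and not just on $F$. Call a function $h$ *decomposable at* $\bar u$ if

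$$h(u)=h(\bar u)+\sigma(G(u))\quad\text{for } u\text{ near }\bar u,\qquad G(\bar u)=0,\tag{1.1}$$

with $\sigma$ a finite sublinear function on a Euclidean space and $G$ of class $C^4$. If this holds at $\bar u=f(z)$, then Burke's conditions for the pair $(\sigma,G\circ f)$ have no gap. The notion is due to Shapiro [18], who works with $C^2$ maps and allows $\sigma$ to take the value $+\infty$. Together with its relative for sets, cone reducibility [3], it underlies much of the present second order theory; see [15]. It is an exact local normal form, and it can fail for functions satisfying the regularity hypotheses above.

The principal nonpolyhedral examples are the semidefinite cone and functions of the eigenvalues of a symmetric matrix [3, 5, 18]. There $G$ is built from a Schur complement or a smoothly varying invariant subspace. The natural general setting for convex functions of eigenvalues, however, is Gårding's theory of hyperbolic polynomials [1, 7, 8], in which there are roots but no eigenvectors. Matrices are available in three variables, by the theorem of Helton and Vinnikov [10]. In general they are not: by a recent preprint [14], some hyperbolicity cones have no semidefinite lift at all. To our knowledge, decomposability has not been known for general hyperbolic polynomials.

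We prove that it holds. Let $\lambda(u)$ be the vector of roots of any hyperbolic polynomial. If a symmetric function $\theta$ is decomposable at $\lambda(\bar u)$, then $\theta\circ\lambda$ is decomposable at $\bar u$ (Theorem 5.4). No assumption is made on the multiplicities of the roots. This covers, at every point, the largest root, sums of the largest roots, and all polyhedral convex symmetric functions of the roots.

Section 2 recalls the second order theory. Section 3 shows that decomposability amounts to joining supporting hyperplanes by uniformly smooth arcs. Section 4 constructs such arcs for hyperbolic polynomials, and Section 5 derives the decomposition theorems. Section 6 gives the optimality conditions, and Section 7 shows that several natural strengthenings are false.

We write $|\cdot|$ for the Euclidean norm and $\Pi(x)$ for the vector of all monomials in $x$ of degrees $1,2,3,4$. For a function $g$ and $\rho\ge0$, put $g_\rho:=g+\frac\rho2|\cdot|^2$. We say that $F$ has *quadratic growth* at $z$ if $z$ locally minimizes $F-c|\cdot-z|^2$ for some $c>0$.

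## 2. A review of the second order theory

As in [4], let $L(x,y):=\langle y,f(x)\rangle-h^*(y)$ and

$$\begin{aligned}
M(z)&:=\{y\in\partial h(f(z)): f'(z)^{\mathrm T}y=0\},\\
K(z)&:=\{d: h(f(z)+tf'(z)d)\le F(z)\text{ for some }t>0\},\\
D(z)&:=\{d:F'(z;d)\le0\}.
\end{aligned}$$

When $M(z)\neq\emptyset$, set $S(d):=\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d: y\in M(z)\}$.

**Theorem 2.1** (Burke [4, Theorems 2.6 and 4.1]).

(1) *If $z$ is a local minimizer of $F$, then $M(z)\ne\emptyset$ and $S\ge0$ on $\overline{K(z)}$.*

(2) *If $M(z)\neq\emptyset$ and $S>0$ on $D(z)\setminus\{0\}$, then $z$ is a strict local minimizer.*

To see the gap, take $h(u)=|u|$ on $\mathbb R^2$ and $f(x)=(1-x^2/4,\,x)$. Then $F(x)=1+x^2/4+O(x^4)$ has quadratic growth at $0$, yet $K(0)=\{0\}$, $D(0)=\mathbb R$ and $S(d)=-d^2/2$. Here $0\notin\partial h(f(0))$, so the last assertion of [4, Proposition 5.1] needs a further hypothesis. We do not use that proposition.

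**Proposition 2.2.** *Suppose that $h$ is sublinear and $f(z)=0$. Then $K(z)=D(z)$, and the following hold.*

(1) *If $c\ge0$ and $z$ locally minimizes $F-c|\cdot-z|^2$, then $M(z)\neq\emptyset$ and $S(d)\ge2c|d|^2$ on $D(z)$.*

(2) *$F$ has quadratic growth at $z$ if and only if $M(z)\ne\emptyset$ and $S>0$ on $D(z)\setminus\{0\}$.*

**Proof.** We have $h(tf'(z)d)=tF'(z;d)$ for $t>0$, so $K(z)=D(z)$. Write $F-c|\cdot-z|^2$ with the sublinear outer function $(u,\alpha)\mapsto h(u)+\alpha$ and the inner map $(f,-c|\cdot-z|^2)$. This leaves both cones unchanged and replaces $S(d)$ by $S(d)-2c|d|^2$. Theorem 2.1(1) now gives (1) and the necessity in (2). For sufficiency, the continuity of $S$ gives $c>0$ with $S(d)>2c|d|^2$ on $D(z)\setminus\{0\}$, and Theorem 2.1(2) applies. □

## 3. A criterion for decomposability

In this section $h$ is any real function defined near $\bar u$, and $U$ is the closed ball of radius $r$ about $\bar u$. The passage from smooth to polynomial minorants below is a two-point version of Rockafellar's argument for lower-$C^2$ functions [16].

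**Theorem 3.1.** *The following statements are equivalent.*

(a) *$h$ is decomposable at $\bar u$.*

(b) *There are $r,C>0$ such that for every $u\in U$ some function $g$ with $\|g\|_{C^4(U)}\le C$ satisfies $g\le h$ on $U$, with equality at both $\bar u$ and $u$.*

(c) *There is a finite sublinear $\sigma$ with $h(u)=h(\bar u)+\sigma(\Pi(u-\bar u))$ near $\bar u$.*

(d) *There are $r,C>0$ and $\rho\ge0$ with the following property. For every $u\in U$ there are affine functions $\ell_s$, $|s|\le r$, whose coefficients have $C^4$ norm at most $C$ as functions of $s$, such that*

$$\ell_s\le h_\rho\ \text{ on }U,\qquad \ell_0(\bar u)=h_\rho(\bar u),\qquad \ell_{|u-\bar u|}(u)=h_\rho(u).$$

**Proof.** Throughout, write $u=\bar u+t\xi$ with $t\ge0$ and $|\xi|=1$. Clearly (c) implies (a). If (a) holds, then (b) holds with $g=h(\bar u)+\langle y,G(\cdot)\rangle$, where $y\in\partial\sigma(G(u))\subset\partial\sigma(0)$.

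(b)⇒(c). We may assume $\bar u=0$ and $h(0)=0$. Fix $u\in U\setminus\{0\}$ and its minorant $g$. Put $\varphi(s)=g(s\xi)$ and $\psi(s)=\nabla g(s\xi)$. Let $\hat\varphi$ be the cubic that matches $\varphi$ and $\varphi'$ at $0$ and $t$, and let $\hat\psi$ be the affine map that matches $\psi$ at these points. Divided differences are bounded by derivatives, so the coefficients of $\hat\varphi$ and $\hat\psi$ are bounded independently of $u$.

Write points of $U$ as $s\xi+x$ with $x\perp\xi$. For a constant $C_1$ independent of $u$,

$$g(s\xi+x)\ge\varphi(s)+\langle\psi(s),x\rangle-C_1|x|^2,$$

$$|\varphi(s)-\hat\varphi(s)|\le C_1s^2(s-t)^2,\qquad|\psi(s)-\hat\psi(s)|\le C_1|s(s-t)|.$$

Hence the polynomial

$$q_u(s\xi+x):=\hat\varphi(s)+\langle\hat\psi(s),x\rangle-2C_1\big(s^2(s-t)^2+|x|^2\big)$$

satisfies $q_u\le g\le h$ on $U$, with equality at $0$ and $u$. It has degree at most four and no constant term, so $q_u=\langle y_u,\Pi(\cdot)\rangle$, and the vectors $y_u$ form a bounded set. Take $\sigma$ to be the support function of this set.

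(c)⇒(d). By the first paragraph, (b) holds with quartic polynomials $g$ having bounded coefficients. For every sufficiently large $\rho$, all the $g_\rho$ are convex on $U$. Let $\ell_s$ be the tangent to $g_\rho$ at $\bar u+s\xi$. It has the required properties, and we note for later use that its slope is

$$\nabla g(\bar u+s\xi)+\rho(\bar u+s\xi).\tag{3.2}$$

(d)⇒(b). Take $g(u')=\ell_{s(u')}(u')-\frac\rho2|u'|^2$, where $s(u')=\langle\xi,u'-\bar u\rangle$. □

The last step shows that if (d) holds with the same constants for all $\bar u$ in a bounded set, then so does (b).

## 4. An interpolation theorem for hyperbolic polynomials

A real homogeneous polynomial $p$ of degree $k\ge1$ on a Euclidean space $E$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and, for every $u\in E$,

$$p(te-u)=p(e)\prod_{i=1}^k(t-\lambda_i(u))$$

with real numbers $\lambda_1(u)\ge\dots\ge\lambda_k(u)$, the *roots* of $u$. The roots of $su+te$ are the numbers $s\lambda_i(u)+t$. Also $p=p(e)\prod_i\lambda_i$, and every symmetric polynomial in the roots is a polynomial in $u$.

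We use one theorem from the literature: *each sum $\lambda_1+\dots+\lambda_j$ is sublinear* (Gårding [7] for $j=1$, Bauschke, Güler, Lewis and Sendov [1] in general). It follows that each $\lambda_i$ is Lipschitz. It also follows that the *hyperbolicity cone* $\Lambda:=\{\lambda_k\ge0\}$ is closed and convex, with interior $\{\lambda_k>0\}$.

Let $\Lambda^*:=\{v:\langle v,u\rangle\ge0\text{ for all }u\in\Lambda\}$ and $\|u\|_e:=\max_i|\lambda_i(u)|$. Since $\|u\|_e\,e\pm u\in\Lambda$,

$$|\langle v,u\rangle|\le\|u\|_e\langle v,e\rangle\qquad(v\in\Lambda^*,\ u\in E).\tag{4.1}$$

Finally, let $n_+(u)$ be the number of positive roots of $u$, counted with multiplicity.

**Theorem 4.2.** *Let $N\ge0$ be an integer, let $\tau_1,\dots,\tau_J$ be distinct real numbers, and let $a_1,\dots,a_J\in E$ satisfy*

$$\sum_{j=1}^J n_+(a_j)<(N+1)k.$$

*Then there is a nonzero polynomial curve $v:\mathbb R\to\Lambda^*$ of degree at most $2N$ with $\langle v(\tau_j),a_j\rangle\le0$ for all $j$.*

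For the determinant of symmetric matrices this is linear algebra. One chooses a nonzero vector polynomial $x(\tau)$ of degree at most $N$, with $x(\tau_j)$ orthogonal to the positive eigenspaces of $a_j$, and puts $v=xx^{\mathrm T}$. The general proof uses separation and a count of sign changes of the classical Chebyshev kind. Its use of polynomial curves was suggested by Hanselka's matrix representation of one-parameter real-rooted families [9], but does not depend on that result.

**Proof.** For $b\in E$ write $[\tau,b]:=(b,\tau b,\dots,\tau^{2N}b)\in E^{2N+1}$. Let $\mathcal C$ be the convex cone generated by the vectors $-[\tau_j,a_j]$ and the vectors $[\tau,b]$ with $b\in\operatorname{int}\Lambda$ and $\tau\notin\{\tau_1,\dots,\tau_J\}$. If $\mathcal C\ne E^{2N+1}$, some nonzero $(v_0,\dots,v_{2N})$ is nonnegative on $\mathcal C$. By continuity, $v(\tau)=\sum\tau^iv_i$ is then the desired curve.

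Suppose instead that $\mathcal C=E^{2N+1}$. Express $(0,\dots,0,-e)-\sum_j[\tau_j,e]$ in terms of the generators and collect terms with the same $\tau$. This yields $t_1<\dots<t_L$ and $b_1,\dots,b_L\in E$ with

$$\sum_{l=1}^L[t_l,b_l]=(0,\dots,0,-e).\tag{4.3}$$

Here $b_l=e-c_ja_j$ with $c_j\ge0$ if $t_l=\tau_j$, and $b_l\in\operatorname{int}\Lambda$ otherwise. Let $\nu_l$ be the number of nonpositive roots of $b_l$. Then $\sum\nu_l\le\sum n_+(a_j)<(N+1)k$.

Consider

$$R(\tau):=\sum_{l=1}^L\frac{b_l}{\tau-t_l}.$$

By (4.3), $R(\tau)=-\tau^{-2N-1}(e+O(1/\tau))$ as $|\tau|\to\infty$. So $X(\tau):=R(\tau)\prod_l(\tau-t_l)$ is a polynomial of degree $L-2N-1$ with leading coefficient $-e$. Therefore $p\circ X$ is a nonzero polynomial of degree $k(L-2N-1)$.

We count its zeros. Put $t_0=-\infty$, $t_{L+1}=+\infty$ and $\nu_0=\nu_{L+1}=0$, and consider an interval $(t_l,t_{l+1})$ with $0\le l\le L$. Near its left end, $\lambda_i(R(\tau))>0$ for $i\le k-\nu_l$. Near its right end, $\lambda_i(R(\tau))<0$ for $i>\nu_{l+1}$. Thus at least $k-\nu_l-\nu_{l+1}$ of the continuous functions $\lambda_i\circ R$ have a zero in the interval.

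These functions are locally Lipschitz on the interval. So at a point where $j$ of them vanish, $p\circ R=p(e)\prod_i\lambda_i\circ R$ vanishes to order at least $j$, and so does $p\circ X$. Summing over the intervals, the number of zeros of $p\circ X$, with multiplicity, is at least

$$k(L+1)-2\sum_l\nu_l>k(L-2N-1).$$

This exceeds the degree, a contradiction. □

We need the case $N=1$, $J=3$. Two of the conditions make the curve support $\Lambda$ at two given points. The third forces it to move slowly, giving an analogue of the Davis–Kahan bound on the rotation of eigenvectors [6].

**Proposition 4.4.** *Let $a,b$ be boundary points of $\Lambda$. Let $\gamma>0$ be a lower bound for the nonzero roots of $a$, suppose that $\delta:=\|a-b\|_e<\gamma$, and put $\kappa:=\delta/(\gamma-\delta)$. Then there is a curve $v(\tau)=v_0+\tau v_1+\tau^2v_2$, lying in $\Lambda^*$ for all real $\tau$, such that*

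$$\langle v_0,e\rangle=1,\qquad\langle v(0),a\rangle=\langle v(1),b\rangle=0,$$

$$|\langle v_1,u\rangle|\le2\kappa\|u\|_e,\qquad|\langle v_2,u\rangle|\le\kappa^2\|u\|_e\qquad(u\in E).$$

**Proof.** We have $n_+(a)+n_+(\gamma e-a)=k$ and $n_+(b)\le k-1$. Apply Theorem 4.2 with $N=1$ to $a,\ b,\ \gamma e-a$ at the points $0,\frac12,1$, obtaining a curve $\tilde v$. The polynomial $v(\tau):=(1+\tau)^2\tilde v(\tau/(1+\tau))$ is nonzero, has degree at most two, and lies in $\Lambda^*$. Moreover $v_2=\tilde v(1)\in\Lambda^*$. Since $a,b\in\Lambda$, we get

$$\langle v(0),a\rangle=\langle v(1),b\rangle=0,\qquad\langle v_2,a\rangle\ge\gamma\langle v_2,e\rangle.$$

Put $n_i=\langle v_i,e\rangle$. Applying (4.1) to $v(\tau)$ and $v(-\tau)$ gives $\tau|\langle v_1,u\rangle|\le(n_0+\tau^2n_2)\|u\|_e$ for all $\tau>0$. Hence

$$|\langle v_1,u\rangle|\le2\sqrt{n_0n_2}\,\|u\|_e.\tag{4.5}$$

The nonnegative polynomials $\langle v(\tau),a\rangle$ and $\langle v(\tau),b\rangle$ have zero derivative at $0$ and $1$ respectively. Thus $\langle v_1,a\rangle=0$ and $\langle v_1,b\rangle=-2\langle v_2,b\rangle$. By (4.1) and (4.5),

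$$(\gamma-\delta)n_2\le\langle v_2,b\rangle=\tfrac12\langle v_1,a-b\rangle\le\delta\sqrt{n_0n_2}.$$

So $n_2\le\kappa^2n_0$. If $n_0=0$, then (4.1) and (4.5) would give $v\equiv0$. We may therefore scale $v$ so that $n_0=1$, and the same two inequalities give the stated bounds. □

## 5. The decomposition theorems

Borrowing a term from [10], call a finite convex function $H$ on $\mathbb R^m$ *rigidly convex* if $\operatorname{epi}H=A^{-1}(\Lambda)$, where $\Lambda$ is a hyperbolicity cone and $A$ is an affine map whose range meets $\operatorname{int}\Lambda$. The largest root $\lambda_1$ is an example, with $A(u,\alpha)=\alpha e-u$.

The point $a(u):=A(u,H(u))$ lies on the boundary of $\Lambda$, since otherwise $H(u)$ could be lowered. We call its number of zero roots the *multiplicity* at $u$.

**Theorem 5.1.** *A rigidly convex function $H$ is decomposable at every point. If the multiplicity is constant on a compact set $Z$, then statement* (b) *of Theorem 3.1 holds with the same $r$ and $C$ for all $\bar u\in Z$.*

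**Proof.** We verify (d), with $\rho=0$, uniformly on $Z$. The first assertion then follows by taking $Z$ to be a point.

By continuity and constant multiplicity, the nonzero roots of $a(\bar u)$, $\bar u\in Z$, have a common lower bound $\gamma>0$. The map $a(\cdot)$ is Lipschitz on bounded sets. So for small $r$ and $t:=|u-\bar u|\le r$, Proposition 4.4 applies to $a(\bar u)$ and $a(u)$, with $\kappa\le C_1t$.

Put $w(s):=v(s/t)$, or $w\equiv v_0$ if $t=0$. This is a quadratic curve in $\Lambda^*$ whose coefficients are bounded independently of $\bar u$ and $u$. Write

$$\langle w(s),A(u',\alpha)\rangle=n(s)\alpha-m_s(u'),$$

with $m_s$ affine. Then $m_s(u')\le n(s)H(u')$ for all $(s,u')$, with equality at $(0,\bar u)$ and $(t,u)$.

It remains to bound $n$ from below. Fix $(u^0,\alpha^0)$ and $\varepsilon>0$ with $A(u^0,\alpha^0)-\varepsilon e\in\Lambda$. Since $\langle w(0),e\rangle=1$, we have $n(0)\alpha^0-m_0(u^0)\ge\varepsilon$. Add to this the inequality $n(0)H(2\bar u-u^0)-m_0(2\bar u-u^0)\ge0$, and use $m_0(\bar u)=n(0)H(\bar u)$. The result is

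$$n(0)\,\big[\alpha^0+H(2\bar u-u^0)-2H(\bar u)\big]\ge\varepsilon.$$

The bracket is nonnegative by convexity and is bounded on $Z$. Hence $n(0)$ has a uniform positive lower bound. After decreasing $r$, so does $n(s)$ for $|s|\le r$. The functions $\ell_s:=m_s/n(s)$ satisfy (d). □

**Corollary 5.2.** *Let $a$ be a boundary point of a hyperbolicity cone $\Lambda$. There is a closed convex cone $\mathcal K$ with $\Pi'(0)e\in\operatorname{int}\mathcal K$ such that, for $u$ near $a$,*

$$u\in\Lambda\iff\Pi(u-a)\in\mathcal K.$$

**Proof.** By Theorems 5.1 and 3.1, $\lambda_1(-u)=\sigma(\Pi(u-a))$ near $a$. Let $\mathcal K=\{\sigma\le0\}$. Differentiating at $a$ in the direction $e$ gives $\sigma(\Pi'(0)e)=-1$. □

To reach general functions of the roots, we need weighted sums of roots in which the weights also vary. With $\pi$ ranging over the permutations of $k$ coordinates, put

$$\Phi(y,u):=\max_\pi\langle y,\pi\lambda(u)\rangle\qquad(y\in\mathbb R^k,\ u\in E).$$

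The product in the next proof adapts the symmetrization device of [1].

**Lemma 5.3.** *For large $c$, the function $H=\Phi+c|\cdot|^2$ is rigidly convex. Its multiplicity at $(y,u)$ is the number of permutations attaining the maximum in $\Phi(y,u)$.*

**Proof.** Write $\zeta=(y,u)$ and $\mu_\pi(\zeta)=\langle y,\pi\lambda(u)\rangle+c|\zeta|^2$. Choose $c$ so that every $\mu_\pi$ is nonnegative. The function

$$q(\zeta,\alpha,\beta):=\prod_\pi\big(\alpha\beta-\mu_\pi(\zeta)\big)$$

is a polynomial, being symmetric in the roots of $u$, and it is homogeneous of degree $2\cdot k!$.

With respect to the direction $(0,1,1)$, the roots of $(\zeta,\alpha,\beta)$ are the zeros of the quadratics $(t-\alpha)(t-\beta)-\mu_\pi(\zeta)$. These are real, so $q$ is hyperbolic. When $\beta=1$, both zeros of such a quadratic are nonnegative exactly when $\alpha\ge\mu_\pi(\zeta)$. In that case one of them vanishes if $\alpha=\mu_\pi(\zeta)$, and neither does otherwise. Now take $A(\zeta,\alpha)=(\zeta,\alpha,1)$, whose range contains $(0,1,1)$. □

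We can now prove the main result.

**Theorem 5.4.** *Let $\lambda:E\to\mathbb R^k$ be the root map of a hyperbolic polynomial, and let $\theta:\mathbb R^k\to\mathbb R$ be invariant under permutations. If $\theta$ is decomposable at $\lambda(\bar u)$, then there is a finite sublinear function $\sigma$ such that*

$$\theta(\lambda(u))=\theta(\lambda(\bar u))+\sigma(\Pi(u-\bar u))\qquad\text{for all }u\text{ near }\bar u.$$

**Proof.** We verify statement (b) of Theorem 3.1. Put $\bar\lambda=\lambda(\bar u)$ and let $\Gamma$ be the group of permutations fixing $\bar\lambda$. Let $V$ be a small closed ball about $\bar\lambda$, whose radius $r_0$ is less than a quarter of every gap between distinct entries of $\bar\lambda$. The ball $V$ is invariant under $\Gamma$.

Call $y\in\mathbb R^k$ *separated* if $y_i\ge y_j+1$ whenever $\bar\lambda_i>\bar\lambda_j$. By the rearrangement inequality, if $y$ is separated and $\mu\in V$, every permutation maximizing $\langle y,\pi\mu\rangle$ belongs to $\Gamma$. For $\mu=\bar\lambda$, the maximizers are exactly the elements of $\Gamma$.

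Let $u$ be close to $\bar u$, and put $t=|\lambda(u)-\bar\lambda|\le C_1|u-\bar u|$. Apply the implication (c)⇒(d) of Theorem 3.1 to $\theta$ and the point $\lambda(u)$. We obtain minorants

$$\ell_s=\langle y(s),\cdot\rangle-b(s),\qquad|s|\le r_0,$$

of $\theta_\rho$ on $V$, with $\ell_0$ exact at $\bar\lambda$ and $\ell_t$ exact at $\lambda(u)$. By (3.2), we can fix $\rho$, independently of $u$, so large that every $y(s)$ is separated. The $C^4$ norms of $y$ and $b$ are then at most a constant $C_2$ independent of $u$.

If $\lambda(u')\in V$, then $\Phi(y(s),u')-b(s)=\max_{\pi\in\Gamma}\ell_s(\pi\lambda(u'))$. Since $\theta_\rho$ is symmetric,

$$\ell_s(\lambda(u'))\le\Phi(y(s),u')-b(s)\le\theta_\rho(\lambda(u')).\tag{5.5}$$

Equality holds throughout at $(s,u')=(0,\bar u)$ and at $(t,u)$.

The multiplicity in Lemma 5.3 equals $|\Gamma|$ on the compact set

$$Z=\{(y,\bar u): y\text{ separated},\ |y|\le C_2\}.$$

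Apply Theorem 5.1 and subtract $c|\cdot|^2$. For $u$ sufficiently close to $\bar u$, we obtain a minorant $\chi$ of $\Phi$ on a ball about $(y(0),\bar u)$ that is exact at the centre and at $(y(t),u)$. The radius of this ball and the bound on the $C^4$ norm of $\chi$ do not depend on $u$.

Let $s(u')=t\langle u'-\bar u,u-\bar u\rangle/|u-\bar u|^2$, or $s\equiv0$ if $u=\bar u$. This affine function has slope at most $C_1$, and $s(\bar u)=0$, $s(u)=t$. Define

$$g(u'):=\chi\big(y(s(u')),u'\big)-b(s(u'))-\tfrac\rho2|\lambda(u')|^2.$$

The last term is a polynomial in $u'$. So $g$ is defined on a ball about $\bar u$ whose radius does not depend on $u$, and its $C^4$ norm there is bounded independently of $u$. By (5.5), $g\le\theta\circ\lambda$ on such a ball, with equality at $\bar u$ and $u$. This is (b), and (c) follows. □

The hypothesis holds everywhere if $\theta$ is a maximum of finitely many $C^4$ functions, as one sees by discarding the inactive ones. In particular it holds for polyhedral convex $\theta$. For the determinant of symmetric matrices the hypothesis is also necessary, by restriction to matrices that are diagonal in an eigenbasis of $\bar u$.

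Dropping the monomials of degrees three and four gives a perturbation formula that is uniform in the direction. Under the hypotheses of Theorem 5.4, there is a compact set $\mathcal Q$ of quadratic polynomials vanishing at $0$ such that

$$\theta(\lambda(\bar u+x))=\theta(\lambda(\bar u))+\max_{q\in\mathcal Q}q(x)+O(|x|^3).$$

## 6. Optimality conditions without a gap

**Theorem 6.1.** *In* P, *suppose that $h$ is rigidly convex, or that $h=\theta\circ\lambda$ with $\theta$ symmetric and decomposable at $\lambda(f(z))$. Then, near $z$,*

$$F-F(z)=\sigma\circ\tilde f,\qquad\tilde f(x):=\Pi(f(x)-f(z)),$$

*where $\sigma$ is finite, sublinear, and depends only on $h$ and $f(z)$. For the pair $(\sigma,\tilde f)$ one has $K(z)=D(z)$, and both conclusions of Proposition 2.2 hold.*

**Proof.** Combine Theorems 3.1, 5.1 and 5.4 with Proposition 2.2. □

For $h=\lambda_1$ the conditions can be written without $\sigma$. Put $\bar u=f(z)$ and $a=\lambda_1(\bar u)e-\bar u$, so that

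$$\partial\lambda_1(\bar u)=\{y\in\Lambda^*:\langle y,e\rangle=1,\ \langle y,a\rangle=0\}.$$

Let $W(z)$ be the set of curves $w(s)=w_0+sw_1+s^2w_2$ that lie in $\Lambda^*$ for all real $s$ and have $w_0\in M(z)$. Here $M(z)$ refers to the original pair $(\lambda_1,f)$. Define

$$Q(w,d):=\langle w_0,f''(z)(d,d)\rangle+2\langle w_1,f'(z)d\rangle-2\langle w_2,a\rangle.$$

**Theorem 6.2.** *Let $F=\lambda_1\circ f$, where $\lambda_1$ is the largest root of a hyperbolic polynomial and $f$ is $C^2$ near $z$.*

(1) *If $z$ is a local minimizer, then for each $d\in D(z)$ there is $w\in W(z)$ with $Q(w,d)\ge0$.*

(2) *$F$ has quadratic growth at $z$ if and only if for each nonzero $d\in D(z)$ there is $w\in W(z)$ with $Q(w,d)>0$.*

**Proof.** Let $w$ be a quadratic curve in $\Lambda^*$ with $w_0\in\partial\lambda_1(\bar u)$. Then $\langle w(s),a\rangle$ is nonnegative and vanishes at $0$, so $\langle w_1,a\rangle=0$. The minorants of $\lambda_1(\bar u+\cdot)-\lambda_1(\bar u)$ produced by Theorem 5.1 have the form

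$$g_{w,\xi}(x)=\frac{\langle w(s),x-a\rangle}{\langle w(s),e\rangle},\qquad s=\langle\xi,x\rangle,$$

with $w$ such a curve and $|\xi|=1$. We have $\nabla g_{w,\xi}(0)=w_0$ and

$$g_{w,\xi}''(0)(x,x)=2s\langle w_1,x\rangle-2s^2\langle w_2,a\rangle\qquad\text{whenever }\langle w_0,x\rangle=0.\tag{6.3}$$

By the proof of Theorem 3.1, $\sigma$ is the support function of a bounded set of polynomials, identified with their coefficient vectors. Each lies below some $g_{w,\xi}$ on a fixed ball, with equality at $0$. The pairs $(w,\xi)$ are bounded and the denominators are bounded away from zero, so the same is true of the polynomials in the closure of this set. By Carathéodory's theorem, every element of $\partial\sigma(0)$ lies below a finite convex combination of functions $g_{w,\xi}$, with equality at $0$.

Now suppose that $z$ locally minimizes $F-c|\cdot-z|^2$, where $c\ge0$. Let $d\in D(z)$ and $x=f'(z)d$. Apply Proposition 2.2(1) to $(\sigma,\tilde f)$, and replace the resulting multiplier polynomial by a combination $g=\sum\alpha_ig_{w^i,\xi^i}$ above it, with all $\alpha_i>0$. This preserves its gradient at $0$ and can only increase its Hessian there. Thus $\psi:=g(f(\cdot)-\bar u)$ satisfies

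$$\nabla\psi(z)=0,\qquad\psi''(z)(d,d)\ge2c|d|^2.$$

The first relation says that $\sum\alpha_iw_0^i\in M(z)$. The numbers $\langle w_0^i,x\rangle$ are at most $F'(z;d)\le0$ and have weighted mean zero, so they all vanish. The curve

$$w(s):=\sum_i\alpha_iw^i\big(\langle\xi^i,x\rangle s\big)$$

belongs to $W(z)$, and (6.3) gives $Q(w,d)=\psi''(z)(d,d)\ge2c|d|^2$. This proves (1) and the necessity in (2).

Conversely, suppose that quadratic growth fails. Then there are points $x_j=z+t_jd_j$ with $t_j\downarrow0$, $d_j\to d$, $|d|=1$ and $F(x_j)\le F(z)+o(t_j^2)$. In particular $d\in D(z)$. Let $w\in W(z)$. Since $F(x_j)e-f(x_j)\in\Lambda$,

$$\langle w(t_j),f(x_j)-f(z)-a\rangle\le(F(x_j)-F(z))\langle w(t_j),e\rangle\le o(t_j^2).$$

Because $f'(z)^{\mathrm T}w_0=0$ and $\langle w_0,a\rangle=\langle w_1,a\rangle=0$, the left side equals $\frac12t_j^2Q(w,d)+o(t_j^2)$. Hence $Q(w,d)\le0$ for every $w\in W(z)$. □

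The theorem also applies to the nonlinear hyperbolic program of minimizing $f_0(x)$ subject to $f(x)\in\Lambda$, with $C^2$ data. For a feasible $z$, take $F=\max\{f_0-f_0(z),\lambda_1(-f)\}$. Its outer function is the largest root of the hyperbolic polynomial $u_0p(u)$ with respect to $(1,e)$. If $z$ is a local solution, it locally minimizes $F$. If $F$ has quadratic growth at $z$, so does $f_0$ on the feasible set. We thus obtain necessary and sufficient conditions of Fritz John type with no constraint qualification. The terms in $w_1$ and $w_2$ play the role of Shapiro's curvature term for semidefinite programs [17].

## 7. The limits of the decomposition

Three examples show where these results stop.

First, Theorem 5.1 does not extend to projections of hyperbolicity cones. The function $h(u)=\max\{u,0\}^2$ is piecewise linear-quadratic, and its epigraph is a projection of a spectrahedron. A smooth minorant $g$ that is exact at $0$ has $g'(0)=0$ and $g''(0)\le0$. A uniform $C^4$ bound then gives $g(u)\le Cu^3<h(u)$ for small $u>0$. So $h$ is not decomposable at $0$.

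Second, the transversality in Corollary 5.2 cannot be strengthened to surjectivity of the derivative of the inner map, which cone reducibility in the sense of [3] requires. With a surjective derivative, the boundary would be smooth near any point where the tangent cone is a half-space. But near $u=0$, $\alpha=0$, $\beta=1$, the hyperbolicity cone of $(\alpha\beta-u_1^2)(\alpha\beta-u_2^2)$ is given by $\alpha\ge\max\{u_1^2,u_2^2\}/\beta$. Its tangent cone there is a half-space, and its boundary has edges arbitrarily close by.

Third, the degree four in Theorem 3.1 cannot be lowered. The function $h(s)=s^2-s^4$ is smooth and is convex near $0$. A minorant $g$ of degree at most three that is exact at $0$ and at a nearby $u\ne0$ would be tangent to $h$ at both points. This forces $h(s)-g(s)=-s^2(s-u)^2$, which contradicts $g\le h$.
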